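\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newcommand{\thh}{\hat{\theta}_\xi}
\newcommand{\ths}{\theta^\ast_\xi}
\newcommand{\sumj}{\sum_{j=1}^m}
\newcommand{\arrowp}{\overset{p}{\rightarrow}}
\newcommand{\arrowd}{\overset{d}{\rightarrow}}
\newcommand{\Var}{\mathrm{Var}}
\newtheorem{proposition}{Proposition}[section]

\title{Asymptotic normality in discriminative composite likelihood estimation: a short proof and a corrected variance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discriminative composite likelihood estimation chooses the parameter together with the weights of the sub-likelihoods, keeping the weights at a fixed Kullback--Leibler divergence from uniform. The main theorem of Ferrari and Zheng (2015) asserts that the estimator is asymptotically normal with an explicit sandwich variance, whether or not the sub-models are compatible. We show that this variance formula is false in general, and we give a short proof of asymptotic normality with the correct variance. The proof captures the whole effect of the estimated weights by the residuals of one weighted least-squares fit. It covers compatible and incompatible sub-models alike, and it returns the original formula in the compatible case. Two assumptions have to be added to the original ones, and examples show that neither can be dropped. In a normal location model, the original formula can overstate the variance, or understate it by an arbitrarily large factor.
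\end{abstract}

\section{Introduction}

A composite likelihood replaces an intractable likelihood by a weighted product of low-dimensional ones \citep{Lindsay88,Varin11}. If a few of the factors are misspecified, equal weights can produce a large bias. \citet{FZ15}, henceforth FZ, therefore let the data choose the weights, at a prescribed divergence $\xi$ from uniform. The result is their discriminative maximum composite likelihood estimator (D-McLE), $\thh$. Their main theorem (Proposition 3.2, which builds on the consistency result in Proposition 3.1) states that
\begin{equation}\label{claim}
\sqrt n(\thh-\ths)\arrowd N_p(0,H_\xi^{-1}K_\xi H_\xi^{-1}),
\end{equation}
where $\ths$ is the population target and $H_\xi$, $K_\xi$ are recalled in (\ref{HK}) below. Their argument uses uniform convergence of the random weight functions, a lemma on the gradient of a Lagrange multiplier, and a second-order expansion of the weighted score.

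Our aim is a simpler proof. Statement (\ref{claim}) cannot be proved as written, since it fails for three normal sub-models of which one has a shifted mean. We prove the corrected theorem, in any dimension and under arbitrary misspecification, and obtain (\ref{claim}) when $\xi=0$ or every partial score has mean zero. We add two assumptions: the population maximum is well separated, and, outside the two cases just mentioned, the log-densities have finite variance. Without the first, consistency can fail; without the second, the $\sqrt n$ rate can fail.

The simplification comes from the constraints on the weights. To first order, a perturbation of the weights is orthogonal to the constant vector and to the vector of expected sub-likelihoods. These are also the two directions in which the Lagrange multipliers move the log-weights. Once we regress the mean scores on these two vectors, the derivatives of the multipliers cancel and need not be computed. A first-order expansion of the individual sub-likelihoods and scores then finishes the proof. We need neither uniform convergence of the weights nor third derivatives, and we never differentiate the weighted score.

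The method of tilting a likelihood by a fixed distance is due to \citet{Choi00}. Our tools are classical: the variational identity for exponential tilts \citep[see][]{Csiszar75}, the usual consistency argument for maximizers \citep[Theorem 5.7]{vdV98}, and the splitting of an estimating equation that contains an estimated nuisance parameter \citep[Section 6]{NM94}. \citet{HallInoue03} showed that estimated weights affect the limit law of the generalized method of moments under misspecification, and our correction is an instance of the same phenomenon. One could also treat the D-McLE as a constrained stochastic program in the parameter and all the weights \citep{Shapiro89}, at the price of a second-order analysis of that larger program. We use no such theorem and no result of FZ. We know of no earlier correction of (\ref{claim}) and of no proof other than theirs.

Section \ref{sec:method} defines the estimator and the residuals. Section \ref{sec:prop} states the results, numbered to match those of FZ. Section \ref{sec:ex} gives the counterexamples, and Section \ref{sec:concl} concludes. The appendix contains the proofs, which do not depend on the examples.

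\section{Methodology}\label{sec:method}

\subsection{Composite likelihood selection as joint maximization}

Let $X^{(1)},\dots,X^{(n)}$ be independent copies of $X\sim G$. Expectations are taken under $G$, which need not belong to any model. Variables $Y_1,\dots,Y_m$ constructed from $X$ have working marginal or conditional densities $f_j(\cdot|\theta)$, $\theta\in\Theta\subseteq\mathbb R^p$. Put
\[
\lambda_j(\theta)=\log f_j(Y_j|\theta),\qquad u_j(\theta)=\nabla\lambda_j(\theta),\qquad \ell_j(\theta)=E\lambda_j(\theta),
\]
and let $\ell_{nj}$ and $u_{nj}$ be the sample averages of $\lambda_j$ and $u_j$. (FZ define $\ell_j$ with a minus sign, but their condition (C2) and their proofs use the present sign.) For $0\le\xi\le\log m$, let $W_\xi$ be the compact set of probability vectors $w$ with
\[
D(w)\equiv\sumj w_j\log(mw_j)=\xi .
\]
The estimator $\thh$, assumed to exist, and the target $\ths$ are the respective maximizers of
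\begin{equation}\label{crit}
\ell_n(\theta)=\max_{w\in W_\xi}\sumj w_j\ell_{nj}(\theta),\qquad
\ell(\theta)=\max_{w\in W_\xi}\sumj w_j\ell_j(\theta).
\end{equation}
Let $\hat w$ attain the first maximum at $\thh$. The pair $(\thh,\hat w)$ is a joint maximizer, so $\thh$ also maximizes $\sum_j\hat w_j\ell_{nj}(\theta)$ with $\hat w$ held fixed. Hence
\begin{equation}\label{score}
\sumj\hat w_j u_{nj}(\thh)=0
\end{equation}
whenever $\thh$ is an interior point at which the $\ell_{nj}$ are differentiable.

\subsection{Limiting weights and residual scores}

Write $x_j=\ell_j(\ths)$, $\mu_j=Eu_j(\ths)$ and $H_j=E\nabla u_j(\ths)$. The limiting weights are
\begin{equation}\label{tilt}
w^\ast_j=\frac{e^{\alpha x_j}}{\sum_k e^{\alpha x_k}},\qquad\text{where }\alpha\ge0\text{ solves }D(w^\ast)=\xi,
\end{equation}
with $\alpha=0$ if $\xi=0$. The number $\alpha$ is the constant $\alpha_1^\ast$ of FZ. Their theorem presupposes that it exists, and we assume this throughout. The matrices in (\ref{claim}), on the scale of one observation, are
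\begin{equation}\label{HK}
H_\xi=\sumj w_j^\ast\,(H_j+\alpha\mu_j\mu_j^T),\qquad
K_\xi=\Var\Big\{\sumj w_j^\ast u_j(\ths)\Big\}.
\end{equation}

Let $r_1,\dots,r_m\in\mathbb R^p$ be the residuals from the least-squares regression of $\mu_j$ on $(1,x_j)$ with weights $w_j^\ast$. That is, for some $\beta_0,\beta_1\in\mathbb R^p$,
\begin{equation}\label{res}
\mu_j=\beta_0+\beta_1x_j+r_j,\qquad \sumj w_j^\ast r_j=\sumj w_j^\ast x_jr_j=0 .
\end{equation}

\section{Properties}\label{sec:prop}

\subsection{Large sample behavior of $\thh$}

\begin{proposition}\label{p1}
Assume: (A1) $\ths$ is interior to $\Theta$, and $\sup_{\|\theta-\ths\|\ge\varepsilon}\ell(\theta)<\ell(\ths)$ for every $\varepsilon>0$; (A2) each $\ell_j$ is finite and $\sup_{\theta\in\Theta}|\ell_{nj}(\theta)-\ell_j(\theta)|\arrowp0$. Then $\thh\arrowp\ths$.
\end{proposition}

These are conditions (C1) and (C2) of FZ, except that the maximum is required to be well separated and not merely unique. The two requirements coincide when $\Theta$ is compact and the $\ell_j$ are continuous. Their boundedness condition (C3) is not needed.

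\begin{proposition}\label{p2}
Assume (A1), (A2) and the smoothness, moment and nonsingularity conditions (A3)--(A5) in the appendix. Define
\begin{equation}\label{JV}
J_\xi=\sumj w_j^\ast\,(H_j+\alpha r_jr_j^T),\qquad
\psi(X)=\sumj w_j^\ast\big\{u_j(\ths)+\alpha r_j\lambda_j(\ths)\big\},
\end{equation}
and $V_\xi=\Var\,\psi(X)$. Then
\[
\sqrt n(\thh-\ths)=-J_\xi^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi(X^{(i)})+o_p(1)\arrowd N_p(0,J_\xi^{-1}V_\xi J_\xi^{-1}).
\]
If $\xi=0$ or $\mu_1=\dots=\mu_m=0$, then $J_\xi=H_\xi$ and $V_\xi=K_\xi$, so that (\ref{claim}) holds.
\end{proposition}

The last sentence covers correct specification, since the true parameter then maximizes every $\ell_j$ and $\mu_j=\nabla\ell_j(\ths)=0$.

\subsection{Variance under incompatible models}

Formula (\ref{JV}) differs from (\ref{HK}) in two places, each corresponding to a step in the argument of FZ. First, the score acquires the term $\alpha r_j\lambda_j$. FZ replace the random weights by their limits using Slutsky's theorem, treating $\sqrt n\,u_{nj}(\ths)$ as convergent in distribution. This sequence diverges when $\mu_j\neq0$, so errors of order $n^{-1/2}$ in the weights contribute to the limit. Second, $r_j$ replaces $\mu_j$ in the Hessian. Lemma 1 of FZ asserts that the tilting exponent, as a function of $\theta$, has zero gradient at the optimum. Example 1 shows that it need not.

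\section{Examples}\label{sec:ex}

In the first two examples $Y_j=c_j+Z_j$, with independent standard normal $Z_j$. Every working model is $N(\theta,1)$, and $\Theta=[-6,6]$. Up to a common constant $\ell_j(\theta)=-(c_j-\theta)^2/2$, so
\[
\mu_j=c_j-\ths,\qquad H_j=-1,\qquad K_\xi=\sumj (w_j^\ast)^2 .
\]
The log-densities are quadratic in $\theta$ and all moments are finite. Thus all our conditions, and all those of FZ, hold once we show that $\ell$ has a unique interior maximizer and that $H_\xi<0$. In both examples the shifted sub-models are a minority.

\subsection{Example 1: One shifted mean}

Take $m=3$, $c=(5,0,0)$, $q=(1,2,2)/5$ and $\xi=D(q)\approx0.044$. For fixed $w$, the function $\sum_jw_j\ell_j(\theta)$ is maximized at $\theta=5w_1$, with value $-25w_1(1-w_1)/2$. Identity (\ref{gibbs}) in the appendix, with $y=(-1,0,0)$ and $a=\log2$, shows that $w_1\ge1/5$ on $W_\xi$, with equality only at $q$. Also $w_1<4/5$ on $W_\xi$, since otherwise $D(w)\ge D(0.8,0.1,0.1)>0.4$. The unique joint maximizer is therefore $\ths=1$, $w^\ast=q$.

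Here $\mu=(4,-1,-1)$ and, up to a constant, $x=-(8,\frac12,\frac12)$. Hence $\alpha=\frac2{15}\log2$ and $H_\xi=-1+\frac8{15}\log2<0$. Since $\mu_j$ is an affine function of $x_j$, all residuals vanish, and
\[
J_\xi^{-2}V_\xi=\frac9{25}=0.36,\qquad\text{whereas}\qquad H_\xi^{-2}K_\xi\approx0.91 .
\]
The failure of (\ref{claim}) can also be seen without our variance formula. Let $\bar Z_j$ denote the sample means of the errors. By (\ref{score}), $\hat w_1\ge1/5$ and $\hat w\arrowp q$, with probability tending to one
\[
\sqrt n(\thh-1)\ge\sqrt n\sum_j\hat w_j\bar Z_j\arrowd N(0,0.36),
\]
which rules out the lower tail of a centered normal law with larger variance. Finally, near $\theta=1$ the population tilting exponent is $2\log2/(25-10\theta)$, whose derivative is not zero.

\subsection{Example 2: Two opposite shifts}

Take $m=5$, $c=(-s,s,0,0,0)$ with $0<s\le1$, $q=(1,1,2,2,2)/8$ and $\xi=D(q)$. Then $q_j\propto e^{a\ell_j(0)}$ with $a=2s^{-2}\log2$. For $v\in W_\xi$, identity (\ref{gibbs}) and Jensen's inequality give
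\begin{align*}
a\Big\{\sum_jv_j\ell_j(\theta)-\ell(0)\Big\}
&=-\frac{a\theta^2}2+\sum_jv_j\log\frac{q_je^{ac_j\theta}}{v_j}\\
&\le-\frac{a\theta^2}2+\log\frac{3+\cosh(as\theta)}4\le-\frac{a\theta^2}2(1-\log2),
\end{align*}
where we used $(3+\cosh t)/4\le\cosh^2(t/2)\le e^{t^2/4}$. So $\ths=0$ is the unique maximizer, $w^\ast=q$ and $\alpha=a$. By symmetry $r_j=\mu_j=c_j$. Consequently $J_\xi=H_\xi=-1+\frac12\log2<0$, $K_\xi=7/32$, and
\begin{align*}
\psi&=\frac{Z_3+Z_4+Z_5}4+\frac{1-2\log2}8(Z_1+Z_2)+\frac{\log2}{8s}(Z_1^2-Z_2^2),\\
V_\xi&=\frac3{16}+\frac{(1-2\log2)^2}{32}+\frac{(\log2)^2}{16s^2}.
\end{align*}
The ratio of the true asymptotic variance to the one in (\ref{claim}) is $V_\xi/K_\xi$, which tends to infinity as $s\downarrow0$.

\subsection{Example 3: The two added assumptions}

\emph{Separation.} Take $m=1$, $\xi=0$ and $X\sim N_2(0,I)$. Use the model $N_2(\gamma(\theta),I)$, where $\gamma(\theta)=(\sin\theta,\sin2\theta)$ and $\Theta=(-\pi,\pi)$. The map $\gamma$ is injective and its image is a compact figure eight. All conditions of FZ hold, with unique maximizer $\ths=0$ and $H_\xi=-5$. The point $\gamma(\thh)$ is the point of the curve nearest to the sample mean. Almost surely it is unique and different from the origin. Reflection in the first axis preserves the law of the data and replaces $|\thh|$ by $\pi-|\thh|$. Thus $P(|\thh|\ge\pi/2)\ge1/2$ for every $n$, and $\thh$ is inconsistent.

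\emph{Variance of the log-densities.} In Example 2, let $\sqrt2Z_1$ have Student's $t$ distribution with four degrees of freedom. The functions $\ell_j$ are unchanged and the scores have finite third absolute moments, so the conditions of FZ still hold. But $\lambda_1(0)$ has infinite variance. Put $e_n=\ell_{n1}(0)-x_1$. The derivation of (\ref{final}) in the appendix remains valid with $\rho_n+|e_n|$ in place of $\rho_n$. If $\thh=O_p(n^{-1/2})$, it gives
\[
\alpha w_1^\ast r_1e_n=O_p(n^{-1/2})+o_p(|e_n|),
\]
so $\sqrt n\,e_n$ is tight. However, by Fatou's lemma the characteristic function $\phi$ of $\lambda_1(0)$ satisfies $\{1-|\phi(t)|^2\}/t^2\to\infty$ as $t\to0$. Hence $|\phi(t/\sqrt n)|^n\to0$ for every $t\ne0$, which contradicts tightness. So $\sqrt n(\thh-\ths)$ has no limit distribution.

\section{Conclusion and final remarks}\label{sec:concl}

To first order, estimating the weights affects the D-McLE only through $\alpha r_1,\dots,\alpha r_m$. If these vanish, the estimator behaves as though the weights $w^\ast$ were fixed in advance. Otherwise the sampling error of the sub-likelihood values enters its variance. Standard errors under incompatible models should therefore be based on (\ref{JV}).

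Like the statement of FZ, Proposition \ref{p2} requires a finite solution of (\ref{tilt}). For $\xi>0$ this means $\xi<\log(m/k)$, where $k$ is the number of indices at which $x_j$ is largest. We make no claim about the limit law for larger $\xi$. In particular, we do not treat the case where $\xi>0$ and all the $x_j$ are equal.

\appendix
\section*{Appendix}

\noindent\textit{Lemma 1. Let $\xi>0$. For $y\in\mathbb R^m$ near $x$, the function $w\mapsto w^Ty$ has a unique maximizer $w(y)$ on $W_\xi$. It is smooth in $y$, $w(x)=w^\ast$, and}
\[
\sumj\{w_j(y)-w_j^\ast\}\mu_j=\alpha\sumj w_j^\ast r_j(y_j-x_j)+o(\|y-x\|).
\]

\noindent\textit{Proof of Lemma 1.} For $a>0$ put $w_j=e^{ay_j-b}$, where $b=\log\sum_ke^{ay_k}$. If $v$ is a probability vector with $D(v)=D(w)$, then
\begin{equation}\label{gibbs}
a(w-v)^Ty=\sum_j(w_j-v_j)\log w_j=\sum_jv_j\log\frac{v_j}{w_j},
\end{equation}
which is positive unless $v=w$. So $w$ is the unique maximizer as soon as $D(w)=\xi$. As $(a,y)$ varies,
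\begin{equation}\label{diff}
dw_j=w_j(a\,dy_j+y_j\,da-db),\qquad\sum_jdw_j=0,\qquad dD=a\sum_jy_j\,dw_j .
\end{equation}
In particular $\partial D/\partial a=a\sum_jw_j(y_j-w^Ty)^2$. This is positive at $(\alpha,x)$, because $w^\ast$ is not uniform. The implicit function theorem gives a smooth solution $a(y)>0$ of $D=\xi$ with $a(x)=\alpha$, and hence $w(y)$.

Along this solution $dD=0$, so at $y=x$ we have $\sum_jdw_j=\sum_jx_j\,dw_j=0$. By (\ref{res}) and (\ref{diff}),
\[
\sum_j\mu_j\,dw_j=\sum_jr_j\,dw_j=\sum_jw_j^\ast r_j(\alpha\,dy_j+x_j\,da-db)=\alpha\sum_jw_j^\ast r_j\,dy_j .\qquad\square
\]

\subsection*{Proof of Proposition \ref{p1}}

Both maxima in (\ref{crit}) run over the same set of probability vectors, so $|\ell_n-\ell|\le\max_j|\ell_{nj}-\ell_j|$. Since $\ell_n(\thh)\ge\ell_n(\ths)$, condition (A2) gives
\[
0\le\ell(\ths)-\ell(\thh)\le2\max_j\sup_{\theta}|\ell_{nj}(\theta)-\ell_j(\theta)|\arrowp0 .
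\]
Now (A1) gives $\thh\arrowp\ths$. \hfill$\square$

\subsection*{Regularity conditions and proof of Proposition \ref{p2}}

The remaining conditions are:
\begin{itemize}
\item[(A3)] each $\lambda_j$ is twice continuously differentiable on a ball $B$ centered at $\ths$, with $E\sup_{\theta\in B}\|\nabla u_j(\theta)\|<\infty$ and $E\|u_j(\ths)\|^2<\infty$;
\item[(A4)] if $\xi>0$ and some $\mu_k\ne0$, then $E\lambda_j(\ths)^2<\infty$ for all $j$;
\item[(A5)] $J_\xi$ is nonsingular.
\end{itemize}
Only (A4) is an addition to the conditions of FZ. Condition (A3) follows from the existence of the $H_j$ and their (C4), (C5) and (C8), which ask for three derivatives, third moments of the scores, and a local bound on expected third derivatives. They apply that bound at a random point, so we read it in the customary sense of an integrable envelope. Their eigenvalue condition (C6), with the sign appropriate to a log-likelihood, says that $-H_\xi$ is positive definite. It implies (A5), because by (\ref{res}) the matrix $H_\xi-J_\xi=\alpha\sum_jw_j^\ast(\mu_j-r_j)(\mu_j-r_j)^T$ is positive semidefinite.

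\medskip
\noindent\textit{Proof.} Put $\delta=\thh-\ths$, $\rho_n=n^{-1/2}+\|\delta\|$ and $\hat x_j=\ell_{nj}(\thh)$. By Proposition \ref{p1}, $\rho_n\arrowp0$. For every $n$,
\[
E\sup_{\|\theta-\ths\|\le t}\|\nabla u_{nj}(\theta)-\nabla u_{nj}(\ths)\|\le E\sup_{\|\theta-\ths\|\le t}\|\nabla u_j(\theta)-\nabla u_j(\ths)\|,
\]
and the right side tends to zero with $t$ by (A3) and dominated convergence. By Markov's inequality and the law of large numbers, $\nabla u_{nj}=H_j+o_p(1)$ uniformly on the segment from $\ths$ to $\thh$. Integrating along the segment, and using $u_{nj}(\ths)=\mu_j+O_p(n^{-1/2})$, we get
\begin{equation}\label{taylor}
u_{nj}(\thh)=u_{nj}(\ths)+H_j\delta+o_p(\rho_n),\qquad
\hat x_j=\ell_{nj}(\ths)+\mu_j^T\delta+o_p(\rho_n).
\end{equation}
Thus $u_{nj}(\thh)-\mu_j=O_p(\rho_n)$ and $\hat x\arrowp x$. Also $\hat w\arrowp w^\ast$, by Lemma 1 if $\xi>0$ and trivially if $\xi=0$.

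Equation (\ref{score}) holds with probability tending to one. Passing to the limit in it gives $\sum_jw_j^\ast\mu_j=0$, so it can be written as
\begin{equation}\label{split}
0=\sumj\hat w_j\{u_{nj}(\thh)-\mu_j\}+\sumj(\hat w_j-w_j^\ast)\mu_j .
\end{equation}
Replacing $\hat w$ by $w^\ast$ changes the first sum by $o_p(\rho_n)$. The second sum equals
\[
\alpha\sumj w_j^\ast r_j(\hat x_j-x_j)+o_p(\rho_n).
\]
Indeed, if $\xi=0$ or all $\mu_j=0$, both the sum and this leading term are zero. Otherwise (A4) and (\ref{taylor}) give $\hat x-x=O_p(\rho_n)$, and Lemma 1 applies.

Now substitute (\ref{taylor}). By (\ref{res}), $\sum_jw_j^\ast r_jx_j=0$ and $\sum_jw_j^\ast r_j\mu_j^T=\sum_jw_j^\ast r_jr_j^T$, so (\ref{split}) becomes
\begin{equation}\label{final}
0=\frac1n\sum_{i=1}^n\psi(X^{(i)})+J_\xi\delta+o_p(\rho_n).
\end{equation}
Here $E\psi=\sum_jw_j^\ast(\mu_j+\alpha r_jx_j)=0$, and $\psi$ has finite variance by (A3) and (A4). By (A5), $\|\delta\|\le O_p(n^{-1/2})+o_p(1)\|\delta\|$, whence $\rho_n=O_p(n^{-1/2})$. The remainder in (\ref{final}) is therefore $o_p(n^{-1/2})$, and the central limit theorem gives the stated limit. Finally, if $\xi=0$ or all $\mu_j=0$, then $\alpha r_j=\alpha\mu_j=0$ for every $j$, so $J_\xi=H_\xi$ and $V_\xi=K_\xi$. \hfill$\square$

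\begin{thebibliography}{9}

\bibitem[Choi et~al.(2000)]{Choi00}
E.~Choi, P.~Hall, and B.~Presnell. Rendering parametric procedures more robust by empirically tilting the model. \emph{Biometrika}, 87:453--465, 2000.

\bibitem[Csisz\'ar(1975)]{Csiszar75}
I.~Csisz\'ar. $I$-divergence geometry of probability distributions and minimization problems. \emph{Annals of Probability}, 3:146--158, 1975.

\bibitem[Ferrari and Zheng(2015)]{FZ15}
D.~Ferrari and C.~Zheng. Reliable inference for complex models by discriminative composite likelihood estimation. arXiv:1502.04765, 2015. All statements and numbering cited here refer to the arXiv version.

\bibitem[Hall and Inoue(2003)]{HallInoue03}
A.~R. Hall and A.~Inoue. The large sample behaviour of the generalized method of moments estimator in misspecified models. \emph{Journal of Econometrics}, 114:361--394, 2003.

\bibitem[Lindsay(1988)]{Lindsay88}
B.~G. Lindsay. Composite likelihood methods. \emph{Contemporary Mathematics}, 80:221--239, 1988.

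\bibitem[Newey and McFadden(1994)]{NM94}
W.~K. Newey and D.~McFadden. Large sample estimation and hypothesis testing. In \emph{Handbook of Econometrics}, volume~IV, chapter~36. Elsevier, 1994.

\bibitem[Shapiro(1989)]{Shapiro89}
A.~Shapiro. Asymptotic properties of statistical estimators in stochastic programming. \emph{Annals of Statistics}, 17:841--858, 1989.

\bibitem[van~der Vaart(1998)]{vdV98}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Varin et~al.(2011)]{Varin11}
C.~Varin, N.~Reid, and D.~Firth. An overview of composite likelihood methods. \emph{Statistica Sinica}, 21:5--42, 2011.

\end{thebibliography}

\end{document}
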